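# The distortion limit of stable sparse approximation with a random overcomplete basis

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a Gaussian vector in $\mathbb R^M$ can be approximated by $rM$ columns of an $M\times(M/\alpha)$ Gaussian matrix when the encoder must be stable under small changes of the vector. The encoder may depend on the matrix arbitrarily and may use unlimited computation. First, we prove that for all $\alpha,r\in(0,1)$ the least distortion as $M\to\infty$ is the value $\epsilon_*$ of a variational problem over one-dimensional martingales. A message-passing algorithm attains this value, to any fixed accuracy, in time linear in the size of the matrix. Second, we solve the variational problem as $\alpha(1-r)\to0$ and obtain
$$\ln\frac1{\epsilon_*}\sim\ln^2\frac1{\alpha(1-r)}-\ln^2\frac1\alpha .$$
Finally, we prove that orthogonal matching pursuit obeys the same law, while exhaustive search does strictly better for small $\alpha$. Thus no stable method improves the distortion exponent of orthogonal matching pursuit, however it is trained on the basis.

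## I. Introduction

An overcomplete basis offers many ways to describe a signal by a few vectors, but this freedom helps only if a good description can be found. Nakanishi-Ohno, Obuchi, Okada and Kabashima [1] studied the basic random version of the problem, in which a Gaussian vector of dimension $M$ is approximated by $rM$ out of $M/\alpha$ Gaussian vectors. Their replica analysis gives a distortion proportional to $\alpha^{2r/(1-r)}$ for exhaustive search as $\alpha\to0$. For $\ell_1$ regularization followed by least squares, it gives only the order $1/\ln(1/\alpha)$. In their simulations, orthogonal matching pursuit (OMP) [2] fell between the two methods. They left open how much of the remaining gap a better algorithm could close.

In this study we answer that question for stable encoders. Stability means roughly that changing a few entries of the data changes only a vanishing fraction of the code. We impose no condition on how the encoder depends on the basis. This matters in compression, where the basis is fixed in advance and an encoder can be trained on it at any cost.

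We find the exact trade-off $\epsilon_*(\alpha,r)$ between distortion and compression rate for this class, together with a fast algorithm that attains it. The trade-off follows neither of the two scalings of [1]. At a fixed rate,
$$\epsilon_*=\alpha^{\,2\ln\frac1{1-r}+o(1)}\qquad(\alpha\to0),$$
and at a fixed overcompleteness,
$$\epsilon_*=\exp\Big\{-(1+o(1))\ln^2\frac1{1-r}\Big\}\qquad(r\to1).$$
OMP attains both exponents. In the second limit, exhaustive search reaches $e^{-c/(1-r)}$ when $\alpha$ is small. The gap therefore resembles the one between the Karmarkar–Karp algorithm [3] and the optimum in number partitioning. Here the squared logarithm, including its constant, is proved optimal among stable methods.

Section II gives the setting and discusses earlier work. Section III analyzes the best stable performance and compares it with exhaustive search. Section IV treats the two algorithms, and section V concludes. The longer calculations are in the appendices.

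## II. Problem setting

### A. Sparse approximation with a basis known in advance

Fix $\alpha,r\in(0,1)$ and put $N=\lfloor M/\alpha\rfloor$. The data vector $y\in\mathbb R^M$ is standard Gaussian. The basis $A=(a_1,\dots,a_N)\in\mathbb R^{M\times N}$ is independent of $y$ and has independent $\mathcal N(0,1/M)$ entries. A code $x\in\mathbb R^N$ is admissible if it has at most $rM$ nonzero entries, written $\|x\|_0\le rM$. Its distortion is
$$\epsilon(x)=\frac1M\|y-Ax\|^2,$$
which is twice the quantity used in [1]. We write
$$L=\ln\frac1\alpha,\qquad H=\ln\frac1{1-r},\qquad \Lambda=L+H,\qquad \Gamma=\Lambda^2-L^2 .$$
Note that $H\Lambda\le\Gamma\le\Lambda^2$.

The limit $M\to\infty$ is always taken first, and "with high probability" refers to it. We freely use the Gaussian Poincaré, concentration and isoperimetric inequalities [20], Itô calculus [21], and the convergence of the extreme singular values of $A$ to $\alpha^{-1/2}\pm1$ [22].

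### B. Methods

#### 1. Stable encoders

An encoder is a measurable map $x=x(y;A,\omega)$, where $\omega$ is an independent random seed.

**Definition 1.** A sequence of encoders is *stable* if there are numbers $\kappa_M\to0$ and sets $\Omega=\Omega(A,\omega)\subset\mathbb R^M$ with $\mathbb P(y\in\Omega)\to1$ such that
$$\|x(y;A,\omega)-x(y';A,\omega)\|\le\kappa_M\sqrt M\,\big(1+\|y-y'\|\big)\qquad(y,y'\in\Omega).\tag{1}$$

Every encoder whose Lipschitz constant in $y$ is $o(\sqrt M)$ is stable. Examples are the elastic net and any fixed number of iterations of soft thresholding or of message passing with Lipschitz updates. So is a neural network with such a Lipschitz constant, whatever function of $A$ its weights are. Condition (1) also permits jumps of size $o(\sqrt M)$.

#### 2. Exhaustive search and OMP

Exhaustive search attains $\epsilon_0=\min\{\epsilon(x):\|x\|_0\le rM\}$. OMP starts from the empty support. At each step it adds the column having the largest absolute inner product with the residual, and then refits all coefficients by least squares. We write $\epsilon_{\rm OMP}$ for its distortion after $\lfloor rM\rfloor$ steps. We analyze OMP directly and do not claim that it satisfies (1).

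### C. Related work

Simulated annealing was applied to sparse approximation in [4]. Distortion bounds valid for every basis appear in [5, 6]. Mulayoff and Michaeli [6] nearly match these bounds with block-diagonal bases, which can be searched block by block. Successive greedy approximation is known to reduce the error geometrically, and it underlies encoders for sparse regression codes [7, 8]. These results do not identify a barrier above $\epsilon_0$ for a Gaussian basis. Fletcher and Rangan [9] used a Brownian description of the OMP correlations to study support recovery, and our representation of OMP is of the same kind.

Limits on stable algorithms originate in the overlap gap method [10], whose branching form gives exact thresholds [11]. The closest works are those of Huang, Sellke and Sun on projection pursuit [12] and of Montanari and Subag on random polynomial equations [13]. From [12] we take the strategy of following one coordinate of the Doob martingale of the output, constraining its motion by a random matrix estimate, and arriving at a control problem. Our Lemma 1 plays the role of Subag's uniform concentration [14]. Our algorithm is an incremental message-passing scheme [15, 16] that reveals its input gradually, as in [12].

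The lower bounds in [11–13] require regularity in all of the disorder and concern outputs on a sphere or a cube. Ours requires no regularity in $A$ and no bound on the size of the output. The other main new step is the solution of the control problem in the limit of vanishing distortion, which shows that a greedy algorithm has the optimal exponent.

## III. Analysis of the best stable performance

### A. Treatment in the limit $M\to\infty$

#### 1. The variational formula

**Definition 2.** A *schedule* consists of:

- a continuous, $L^2$-bounded real martingale $(X_t)_{t\ge0}$ with $d\langle X\rangle_t=\sigma_t^2dt$ and $\sigma_t\ge0$, where $X_0$ may be random;
- a deterministic function $w_t\ge0$ with $\int_0^\infty w_t^2dt=1$.

Its *rate* is $\mathbb P(X_\infty\ne0)/\alpha$. With $v_t=\mathbb E\sigma_t^2/\alpha$ and $b_t=\mathbb E\sigma_t/\alpha$, its *cost* and *size* are
$$\mathcal C=\int_0^\infty\Big(\sqrt{w_t^2+v_t}-b_t\Big)_+^2dt,\qquad T=\int_0^\infty(w_t^2+v_t)\,dt\ge1 .$$
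We define
$$\epsilon_*(\alpha,r)=\inf\{\mathcal C:\ \text{schedules of rate at most }r\}.\tag{2}$$

One may think of $X$ as a typical coefficient while the data are revealed at speed $w^2$. The square root is the new residual created at time $t$, and $b_t$ is the amount that the moving coefficients can cancel.

**Theorem 1.** Let $\alpha,r\in(0,1)$ and $\eta>0$.

(a) Every stable sequence of encoders satisfies
$$\mathbb P\big(\|x\|_0\le rM\ \text{ and }\ \epsilon(x)\le\epsilon_*(\alpha,r)-\eta\big)\to0 .$$

(b) There is a stable sequence of encoders, using $O_{\alpha,r,\eta}(MN)$ operations, such that $\|x\|_0\le rM$ and $\epsilon(x)\le\epsilon_*(\alpha,r)+\eta$ with high probability.

Part (b) is proved in section IV A. Part (a) rests on two lemmas. For $J\in\mathbb R^{N\times M}$ with rows $J_i$, put
$$s(J)=\sqrt{1+\|J\|_F^2/M},\qquad \beta(J)=\frac1M\sum_{i=1}^N\|J_i\| .$$

**Lemma 1** (Appendix A). For every $\eta>0$ there is $C=C(\alpha,\eta)$ such that, with high probability, all $J\in\mathbb R^{N\times M}$ simultaneously satisfy
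$$\frac{\|I-AJ\|_F}{\sqrt M}\ge(1-\eta)s(J)-\beta(J)-C\frac{\|J\|_{\rm op}}{\sqrt M}.\tag{3}$$

The uniformity in $J$ is what allows the encoder to depend arbitrarily on $A$.

**Lemma 2** (Appendix B 1). Let $\gamma\in(0,1)$ and $U=H+\gamma$. Every schedule of rate at most $r$ satisfies
$$\ln\frac T{\mathcal C}\le(1+\gamma)\Big[2U\Big(L+\frac8\gamma\Big)+(1+\gamma)U^2\Big]+2U+2\ln\frac2\gamma .\tag{4}$$
In particular, $\mathcal C\ge c(\alpha,r)\,T$ with $c(\alpha,r)>0$.

It follows that $\epsilon_*$ is continuous in $r$. Indeed, for two schedules on one probability space the triangle inequality gives
$$|\sqrt{\mathcal C}-\sqrt{\mathcal C'}|\le\|w-w'\|_{L^2(dt)}+\frac2\alpha\|\sigma-\sigma'\|_{L^2(dt\times\mathbb P)}.\tag{5}$$
The choice $X=0$ shows that $\epsilon_*\le1$. By Lemma 2, nearly optimal schedules then have bounded size, locally uniformly in $r$. Multiplying $X$ by an independent indicator of probability $r'/r<1$ lowers the rate to at most $r'$. By (5), it changes $\sqrt{\mathcal C}$ by $O(\sqrt{1-r'/r})$. Since $\epsilon_*$ is nonincreasing in $r$, this proves continuity.

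#### 2. Proof of Theorem 1(a)

Suppose that along a subsequence the encoder is admissible and has distortion at most $D$, with probability at least $2p>0$. We show that $D\ge\epsilon_*$.

Fix $\eta>0$. For large $M$ we can fix $(A,\omega)$ with two properties. First, (3) holds and $\|A\|_{\rm op}\le2+\alpha^{-1/2}$. Second, the set $\Omega'\subset\Omega$ on which the encoder succeeds has Gaussian measure at least $p$. All expectations below are taken with $(A,\omega)$ fixed.

*Reduction to a Lipschitz map.* On a maximal $1$-separated subset of $\Omega'$, the encoder is $l$-Lipschitz with $l=2\kappa_M\sqrt M$. Kirszbraun's theorem extends it to an $l$-Lipschitz map $\tilde x$ on $\mathbb R^M$, which is within $2l$ of the encoder on $\Omega'$.

By the Poincaré inequality, a nonnegative $l'$-Lipschitz function bounded by $a$ on $\Omega'$ has $L^2$ norm at most $a+2l'/\sqrt p$. Apply this to $\|y-A\tilde x(y)\|$ and to the distance $d(y)$ from $\tilde x(y)$ to the admissible codes. We obtain
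$$\mathbb E\|y-A\tilde x\|^2\le(D+o(1))M,\qquad \mathbb Ed^2=O(\kappa_M^2M).$$
Now soft-threshold $\tilde x$ at level $\sqrt{\kappa_M}$. This moves it by at most $\sqrt{\kappa_MN}$ and leaves at most $rM+d^2/\kappa_M$ nonzero entries. The resulting $l$-Lipschitz map, which we again call $x$, satisfies
$$\mathbb E\|x\|_0\le(r+o(1))M,\qquad \mathbb E\|y-Ax\|^2\le(D+o(1))M.\tag{6}$$

*The Doob martingale.* Let $(y_t)_{t\le1}$ be a standard Brownian motion with $y_1=y$, and put $x_t=\mathbb E[x(y_1)\mid y_t]$. Then $dx_t=J_t\,dy_t$, where $J_t$ is a Gaussian average of the Jacobian of $x$. Hence $\|J_t\|_{\rm op}\le l$.

The Itô isometry for $y_t-Ax_t$ gives $\mathbb E\int_0^1\|I-AJ_t\|_F^2dt\le(D+o(1))M$. Write
$$s_t=s(J_t),\qquad \beta_t=\beta(J_t),\qquad \mathcal T=\int_0^1s_t^2dt,\qquad T=\mathbb E\mathcal T .$$
Then (3) implies
$$\Big(\mathbb E\int_0^1(s_t-\beta_t)_+^2dt\Big)^{1/2}\le\sqrt D+\eta\sqrt T+o(1).\tag{7}$$

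The variable $\mathcal T$ is concentrated. By Itô's formula,
$$M(\mathcal T-1)=\|x_1-x_0\|^2-2\int_0^1(x_t-x_0)^{\sf T}J_t\,dy_t .$$
Each term on the right has variance at most $4l^2\,\mathbb E\|x_1-x_0\|^2\le4l^2MT$. For the first term this is the Poincaré inequality, and for the second it is the Itô isometry. Therefore $\operatorname{Var}\mathcal T=o(1)\,T$.

*Construction of a schedule.* Let $t(u)$ be the inverse of $t\mapsto\int_0^ts_{t'}^2dt'$, with $t(u)=1$ for $u\ge\mathcal T$. Independently, choose each index $i\le N$ with probability $\alpha/M$, and let $X_u$ be the $i$th coordinate of $x_{t(u)}$. With the remaining probability, set $X=0$. Put
$$w_u^2=\mathbb E\big[\mathbf 1_{u<\mathcal T}\,s_{t(u)}^{-2}\big],\qquad \pi_u=\mathbb P(\mathcal T>u).$$
Then $\int w_u^2du=1$, and the rate is at most $r+o(1)$ by (6). For $u<\mathcal T$, the volatility $\sigma_u$ is the norm of the $i$th row of $J_{t(u)}$ divided by $s_{t(u)}$. Consequently
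$$w_u^2+v_u=\pi_u,\qquad b_u=\mathbb E\big[\mathbf 1_{u<\mathcal T}\,\beta_{t(u)}/s_{t(u)}\big],$$
and the size of the schedule is $T$.

To bound the cost, use $(\sqrt\pi-b)_+\le(\sqrt\pi-\pi)+(\pi-b)_+$. By Jensen's inequality and $du=s_t^2dt$, the $L^2(du)$ norm of the second term is at most the left side of (7). For the first term, let $\mathcal T'$ be an independent copy of $\mathcal T$. Then
$$\int(\sqrt\pi-\pi)^2du\le\int\pi(1-\pi)\,du=\tfrac12\mathbb E|\mathcal T-\mathcal T'|=o(1)\sqrt T .$$
Since $T\ge1$, we conclude that $\sqrt{\mathcal C}\le\sqrt D+(\eta+o(1))\sqrt T$.

Lemma 2 gives $T\le\mathcal C/c$ with $c=c(\alpha,(1+r)/2)$. For $\eta<\sqrt c$, the continuity of $\epsilon_*$ now yields $\sqrt D\ge(1-\eta/\sqrt c)\sqrt{\epsilon_*(\alpha,r)}$. Let $\eta\to0$. ∎

### B. The limit $\alpha(1-r)\to0$

The following result covers large overcompleteness, rates close to one, and any combination of the two.

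**Theorem 2.** Fix $\alpha_0<1$ and $r_0>0$. Uniformly over $\alpha\le\alpha_0$ and $r\ge r_0$, as $\Lambda\to\infty$,
$$\ln\frac1{\epsilon_*(\alpha,r)}=(1+o(1))\,\Gamma=(1+o(1))\Big[\ln^2\frac1{\alpha(1-r)}-\ln^2\frac1\alpha\Big].\tag{8}$$

*Proof.* Here $H$ is bounded away from zero, $\Gamma=2LH+H^2$, and $H=o(\Gamma)$. For fixed $\gamma$, the right side of (4) is therefore $(1+O(\gamma)+o(1))\Gamma$. Since $T\ge1$, this bounds $\ln(1/\epsilon_*)$ from above. In Appendix B 2 we construct, for large $\Lambda$, a schedule of rate at most $r$ with
$$\mathcal C\le128\,\gamma^{-2}e^{H-(1-\gamma)\Gamma}.\tag{9}$$
Let $\Lambda\to\infty$ and then $\gamma\to0$. ∎

The law has a simple heuristic reading. After $(1-m)M$ columns have been fitted, the residual lies in a space of dimension $mM$, so the effective overcompleteness is $1/(\alpha m)$. A greedy step then lowers the logarithm of the distortion by about $2\ln(1/\alpha m)/(mM)$. These gains add up to
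$$\int_{1-r}^1 2\ln\frac1{\alpha m}\,\frac{dm}m=\Gamma .$$
Theorems 1 and 2 show that no stable way of looking ahead, or of revising earlier choices, improves this sum at leading order.

### C. Comparison of the trade-off relations

The replica prediction of [1] for $\epsilon_0$ lies far below $\epsilon_*$. The following weaker bound suffices to make the separation rigorous.

**Proposition 1** (Appendix C 2). For $r_0,\gamma\in(0,1)$ there is $\alpha_1>0$ such that, for all $\alpha\le\alpha_1$ and $r\in[r_0,1)$, with high probability
$$\epsilon_0\le\alpha^{(1-\gamma)E(r)},\qquad E(r)=\min\Big\{\frac{2r}{1-r},\ \frac r{1-r}+\frac12\Big\}.$$

We have $E(r)>2H$ for every $r$. Indeed, with $z=1/(1-r)>1$,
$$z-1>\ln z,\qquad z-\tfrac12-2\ln z\ge\tfrac32-2\ln2>0 .$$
At every fixed rate, exhaustive search therefore beats all stable encoders by a power of $\alpha$. In particular, no stable encoder can return nearly optimal codes when $\alpha$ is small. For small fixed $\alpha$ and $r\to1$, the proposition gives the bound $e^{-c/(1-r)}$ quoted in the introduction.

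The basis sizes required for a small distortion $\epsilon$ at a fixed rate compare as follows.

| Method | Required $N/M$ | Source |
|---|---|---|
| $\ell_1$ followed by least squares | $\exp\Theta(1/\epsilon)$ | replica analysis [1] |
| best stable encoder, and OMP | $\epsilon^{-1/(2H)+o(1)}$ | Theorems 1–3 |
| exhaustive search | $\epsilon^{-(1-r)/(2r)}$ | replica analysis [1] |

## IV. Performance of practical algorithms

### A. Incremental message passing

We prove Theorem 1(b). By continuity, there is a schedule of rate $r'<r$ and cost $\mathcal C\le\epsilon_*(\alpha,r)+\eta/2$.

#### 1. Preparation of the schedule

We may assume $X_0=0$. To see this, replace $X_t$ by $X_0-X_t$ until $X$ first reaches $X_0/2$, and follow $X_t$ afterwards. The new martingale starts at zero and has the same $\sigma$. Any path of $X$ that ends at zero passes through $X_0/2$, so the rate does not increase.

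Write $X=\int\sigma\,dB$ for a Brownian motion $B$, enlarging the probability space if necessary. We make four approximations. The first two are controlled by (5) and the Itô isometry.

1. Approximate $\sigma$ in $L^2$ by a nonnegative adapted process that is constant on each interval of a finite uniform grid and vanishes afterwards. Approximate $w$ by a positive, normalized step function on the same grid.
2. Each grid increment of $B$ is independent of the past. We can therefore reproduce the joint law by making each value of $\sigma$ a measurable function of the earlier increments and of one independent uniform variable $\Xi$. Approximate these functions in $L^2$ by positive, bounded, smooth functions with bounded gradients.
3. Subdivide the grid into $n$ steps of a small length $\Delta t$. Absorb the factor $\sqrt{\Delta t}$ into the values $\sigma_j$ and $w_j$, so that $\sum_jw_j^2=1$. Let $G^j$ be the standardized increments of $B$.
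4. Take a smooth, odd, bounded, increasing function $\chi$ with bounded derivative such that $\chi(G^1)$ is close to $G^1$ in $L^2$. Then $\mathbb E\chi'(G^1)=\mathbb E\,G^1\chi(G^1)$ is close to one.

Define
$$\Delta^j=\sigma_j(\Xi,G^1,\dots,G^{j-1})\,\chi(G^j),\qquad d_j^2=w_j^2+\frac{\mathbb E(\Delta^j)^2}\alpha,\qquad b_j=\frac{\mathbb E\sigma_j\;\mathbb E\chi'(G^j)}\alpha,\tag{10}$$
and $b_{n+1}=0$. The numbers $d_j$ and $b_j$ are $O(\sqrt{\Delta t})$ and are constant within each interval of the coarse grid. Replacing $b_j$ by $b_{j+1}$ in $\sum_j(d_j-b_j)_+^2$ thus changes the sum by $O(\Delta t)$. For any $\eta'>0$ we can consequently arrange that
$$\sum_{j=1}^n(d_j-b_{j+1})_+^2\le\mathcal C+\eta',\qquad W_2\Big(\sum_j\Delta^j,\ X_\infty\Big)\le\eta',\tag{11}$$
where $W_2$ is the Wasserstein distance between the laws. None of these choices depends on $M$.

#### 2. The algorithm

The seed consists of independent uniform variables $\Xi_1,\dots,\Xi_N$ and standard Gaussian vectors $g^j\in\mathbb R^N$ and $\zeta^j\in\mathbb R^M$. Put
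$$\xi^j=w_jy+\zeta^j-w_j\sum_kw_k\zeta^k .$$
The $\xi^j$ are independent standard Gaussian vectors, and $\sum_jw_j\xi^j=y$.

Set $u^0=0$, $h^1=0$, $c_1=0$, and $c_j=\min(1,d_{j-1}/b_j)$ for $2\le j\le n$. For $j=1,\dots,n$, with functions applied to each coordinate, compute
$$\begin{aligned}
G^j&=c_jh^j+\sqrt{1-c_j^2}\;g^j,\\
\Delta^j&=\sigma_j(\Xi,G^1,\dots,G^{j-1})\,\chi(G^j),\\
q^j&=A\Delta^j-c_jb_ju^{j-1},\\
u^j&=(w_j\xi^j-q^j)/d_j,\\
h^{j+1}&=A^{\sf T}u^j+\Delta^j/d_j .
\end{aligned}\tag{12}$$
The output is $\hat x=\sum_j\Delta^j$, soft-thresholded at a small level $\lambda$.

The algorithm uses $O(MN)$ operations. Its Lipschitz constant in $y$ is bounded independently of $M$ when $\|A\|_{\rm op}\le2+\alpha^{-1/2}$, so it is stable.

#### 3. Its performance

We use the state evolution theorem [17, 18] in the following form. Suppose that $\Delta^j=f_j(h^1,\dots,h^j)$ and $u^j=\tilde f_j(q^1,\dots,q^j)$. Here $f_j$ and $\tilde f_j$ are smooth Lipschitz functions applied to each coordinate, which may also use i.i.d. Gaussian or bounded side information independent of $A$. Suppose that
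$$q^j=A\Delta^j-\frac1\alpha\sum_{k\le j}\mathbb E[\partial_kf_j]\,u^{k-1},\qquad h^{j+1}=A^{\sf T}u^j-\sum_{k\le j}\mathbb E[\partial_k\tilde f_j]\,\Delta^k .$$
Then, for a fixed number of steps, the joint empirical laws of the coordinates and their side information converge in $W_2$, in probability. In the limit, $(q^j)$ and $(h^j)$ are centered Gaussian vectors independent of the side information, with
$$\mathbb E\,q^jq^k=\frac1\alpha\mathbb E\,\Delta^j\Delta^k,\qquad \mathbb E\,h^{j+1}h^{k+1}=\mathbb E\,u^ju^k .$$
All expectations refer to these limit laws.

For (12), we check by induction that the limiting $G^j$ are independent standard Gaussians. Suppose this holds up to step $j$. Since $\chi$ is odd, $\Delta^1,\dots,\Delta^j$ are orthogonal and $\mathbb E\,\partial_kf_j=0$ for $k<j$. Moreover $\mathbb E\,\partial_jf_j=\alpha c_jb_j$ and $\partial_j\tilde f_j=-1/d_j$, so (12) has the required form. By (10), $u^1,\dots,u^j$ are orthonormal. Hence $h^2,\dots,h^{j+1}$ are independent standard Gaussians, which completes the induction.

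The recursion gives the exact identity
$$y-A\hat x=\sum_j\big(d_ju^j-c_jb_ju^{j-1}\big)=\sum_j(d_j-b_{j+1})_+\,u^j .$$
By orthonormality and (11), $\epsilon(\hat x)\le\mathcal C+\eta'+o(1)$ in probability.

Thresholding changes $A\hat x$ by at most $\lambda\sqrt N\|A\|_{\rm op}$. By (11), it leaves a fraction at most $\alpha r'+(\eta'/\lambda)^2+o(1)$ of the $N$ coordinates nonzero. Choosing first $\lambda$ and then $\eta'$ small proves Theorem 1(b). ∎

### B. Orthogonal matching pursuit

The algorithm above needs a schedule that is computed in advance. At leading order, OMP does equally well without any tuning.

**Theorem 3.** Fix $\alpha_0<1$, $r_0>0$ and $\eta>0$. If $\alpha\le\alpha_0$, $r\ge r_0$ and $\Lambda$ is sufficiently large, then with high probability
$$(1-\eta)\Gamma\le\ln\frac1{\epsilon_{\rm OMP}}\le(1+\eta)\Gamma .$$

The proof is in Appendix C 1. It uses the logarithmic decrease of the distortion as a time variable. In this time, the correlations of the unused columns with the residual move as independent Ornstein–Uhlenbeck processes, and OMP repeatedly removes the outermost one.

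## V. Conclusion

We have determined the distortion limit of stable sparse approximation with a Gaussian basis at every rate and overcompleteness, and we have given a linear-time algorithm that attains it. Preprocessing the basis cannot lower this limit. As $\alpha(1-r)\to0$, the limit and the distortion of OMP follow the same law (8). For small $\alpha$ the room below OMP observed in [1] is real, but stable methods cannot use it to improve the exponent.

Two questions remain. The lower bound concerns stability and does not cover all polynomial-time algorithms, so an unstable efficient method might still beat (8). Also, Theorems 2 and 3 compare only the leading order of the logarithm. A numerical solution of (2) would show how (12) compares with OMP at moderate values such as $\alpha=r=1/2$.

## Appendix A: Calculations for the basis matrix

We prove Lemma 1, taking $\eta<1/2$. Let $\mathcal S$ be the set of vectors $\sigma\in\mathbb R^N$ whose entries are positive multiples of $\eta$ and which satisfy $\|\sigma\|\le\sqrt M+\eta\sqrt N$. The positive integers $\sigma_i/\eta$ have sum $O(M)$, so $|\mathcal S|\le e^{C_1M}$ with $C_1=C_1(\alpha,\eta)$. For $\sigma\in\mathcal S$ put
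$$b=\frac1M\sum_i\sigma_i,\qquad \|z\|_\sigma^2=\sum_{i\le N}\frac{z_i^2}{\sigma_i}.$$

*A fixed profile.* Gordon's comparison inequality [19] implies the following. For a standard Gaussian $M\times(N+1)$ matrix $G$ and a continuous function $f$ on the unit sphere,
$$\mathbb E\min_{\|z\|=1}\{\|Gz\|+f(z)\}\ge\mathbb E\|g'\|+\mathbb E\min_{\|z\|=1}\{\langle g,z\rangle+f(z)\},$$
where $g'\in\mathbb R^M$ and $g\in\mathbb R^{N+1}$ are standard Gaussian.

Take $f(z)=\sqrt{Mb}\,\|z\|_\sigma$. On the unit sphere,
$$|\langle g,z\rangle|\le|g_{N+1}|+\Big(\sum_i\sigma_ig_i^2\Big)^{1/2}\|z\|_\sigma,\qquad \|z\|_\sigma\le\eta^{-1/2}.$$
Also $\mathbb E|\sum_i\sigma_i(g_i^2-1)|\le\sqrt2\,\|\sigma\|=O(\sqrt M)$. The right side of Gordon's inequality is therefore at least $\sqrt M-O(M^{1/4})$.

The minimum on the left is $1$-Lipschitz in $G$. Take $G=(\sqrt MA,\xi)$, with $\xi$ an independent standard Gaussian vector, and take $z$ proportional to $(-\Delta,\sqrt M)$. With probability $1-o(1)$, uniformly in $\sigma$, we get
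$$\|\xi-A\Delta\|+\sqrt b\,\|\Delta\|_\sigma\ge(1-\eta)\sqrt{M+\|\Delta\|^2}\qquad\text{for all }\Delta\in\mathbb R^N.\tag{A1}$$

*All profiles at once.* Let $\mathcal G_\sigma$ be the set of matrices for which (A1) holds with probability at least $1-\eta^2$ over $\xi$. By Markov's inequality, $\mathbb P(A\in\mathcal G_\sigma)\ge1/2$ for large $M$. By isoperimetry, the Frobenius distance from $A$ to $\mathcal G_\sigma$ is at least $C_2$ with probability at most $e^{-MC_2^2/2}$. Choose $C_2^2>2C_1$. Then with high probability every $\mathcal G_\sigma$ contains a matrix $A'$ with $\|A-A'\|_F\le C_2$.

*Application to $J$.* Given $J$, put $s=s(J)$, and let $\sigma_i$ be the least positive multiple of $\eta$ that is at least $\|J_i\|/s$. Then $\sigma\in\mathcal S$ and $sb\le\beta(J)+\eta s/\alpha$. Apply (A1) to the corresponding $A'$ with $\Delta=J\xi$, and average over $\xi$. On the left,
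$$\mathbb E\|\xi-A'J\xi\|\le\|I-A'J\|_F,\qquad \sqrt b\;\mathbb E\|J\xi\|_\sigma\le sb\sqrt M .$$
On the right, $\sqrt{M+\|J\xi\|^2}$ has $L^2$ norm $s\sqrt M$ and Lipschitz constant $\|J\|_{\rm op}$. Its mean is thus at least $s\sqrt M-\|J\|_{\rm op}$. The exceptional set of $\xi$ contributes at most $\eta s\sqrt M$ to this mean. Hence
$$\|I-A'J\|_F\ge\sqrt M\,\big[(1-2\eta-\eta/\alpha)s-\beta(J)\big]-\|J\|_{\rm op}.$$
Finally, $\|(A-A')J\|_F\le C_2\|J\|_{\rm op}$. Rescaling $\eta$ gives (3). ∎

## Appendix B: Calculations for the variational problem

### 1. Proof of Lemma 2

We construct a smoothed count of nonzero coefficients and show that a schedule of small cost forces this count to grow as the scale shrinks.

*The potential.* For $\lambda\ge8/\gamma$, define
$$F(z)=\ln\big(1+e^{z^2/2-\lambda}\big),\qquad p=1-e^{-F},\qquad Q=p(1-p)z^2 .$$
A function of the same form is the single-site term of the replica formula in [1]. We have $F'=pz$ and $F''=p+Q>0$. Put
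$$V(Y)=\sup_z\{zY-F(z)\}-\frac{Y^2}2,\qquad \psi=\frac V\lambda .$$
At $Y=F'(z)$, direct calculation gives $V'=(1-p)z$ and
$$YV'=Q,\qquad 1+V''=\frac1{p+Q},\qquad \partial_\lambda V=p,\qquad V=\lambda p-h(p)+\frac Q2,\tag{B1}$$
where $h$ is the binary entropy in nats. The derivatives $V'$ and $V''$ are bounded.

The function $V$ increases with $|Y|$ from $V(0)=-F(0)$. Also $V\le\lambda$, because $F\ge z^2/2-\lambda$. Thus
$$-e^{-\lambda}\le\psi(Y)\le\mathbf 1_{Y\ne0}.\tag{B2}$$

We claim that
$$p-\psi\le\gamma Q+2e^{2/\gamma-\lambda}.\tag{B3}$$
By (B1), $p-\psi\le h(p)/\lambda$. There are two cases.

- If $p\ge1/2$, then $1/(1-p)\le2e^{z^2/2-\lambda}$. Hence $h(p)\le(1-p)\ln\frac e{1-p}\le(1-p)z^2/2\le Q$, which suffices.
- If $p<1/2$, then $h(p)\le p\ln(e/p)\le2\lambda p$. When $z^2\ge4/\gamma$ we have $2p\le\gamma Q$. Otherwise $2p\le2e^{2/\gamma-\lambda}$.

For every real $\sigma$, (B1) gives $\sigma^2(1+V'')-2\sigma\ge-(p+Q)$. It also gives $\partial_\lambda\psi=(p-\psi)/\lambda$. Together with (B3), these yield
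$$\begin{aligned}
(1+\gamma)YV'+\sigma^2V''+(1+\gamma)\partial_\lambda\psi
&\ge2\sigma-\sigma^2-\psi+\gamma Q-\Big(1-\frac{1+\gamma}\lambda\Big)(p-\psi)\\
&\ge2\sigma-\sigma^2-\psi-2e^{2/\gamma-\lambda}.
\end{aligned}\tag{B4}$$

*Evolution of the potential.* The cost is invariant under deterministic changes of time. We may thus assume that the schedule runs on $[0,T]$ with $w_t^2+v_t=1$. Put $\rho_t=(1-b_t)_+$. Then
$$\int_0^T\rho_t^2dt=\mathcal C,\qquad 2b_t-v_t\ge1-2\rho_t .$$
For $u\in[0,U]$, define
$$\lambda(u)=L+\frac8\gamma+(1+\gamma)u,\qquad S(u)=T\,e^{-2(1+\gamma)\int_0^u\lambda},\qquad t(u)=T-\frac{S(u)-S(U)}{1+\gamma}.$$
Then $t(0)\ge0$, $t(U)=T$ and $dt=2\lambda S\,du$. Let
$$Y_u=\frac{X_{t(u)}}{\sqrt{S(u)}},\qquad m(u)=1-\frac1\alpha\mathbb E\,\psi_{\lambda(u)}(Y_u).$$
The process $Y$ has drift $(1+\gamma)\lambda Y$ and quadratic variation $2\lambda\sigma^2du$. By Itô's formula, the derivative of $\mathbb E\psi$ is the expectation of the left side of (B4). Therefore, for almost every $u$,
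$$m'(u)\le-m(u)+2\rho_{t(u)}+2e^{-6/\gamma-(1+\gamma)u}.\tag{B5}$$

By (B2), $m(0)\le1+e^{-8/\gamma}$ and $m(U)\ge1-r$. By the Cauchy–Schwarz inequality,
$$2\int_0^U\rho_{t(u)}\,du=\int_{t(0)}^T\frac{\rho_t\,dt}{\lambda S}\le\sqrt{\frac{\mathcal C}{S(U)}} .$$
Multiply (B5) by $e^u$ and integrate. Since $e^{-8/\gamma}+2e^{-6/\gamma}/\gamma\le\gamma/2$, we obtain
$$1+\gamma\le e^\gamma=(1-r)e^U\le1+\frac\gamma2+e^U\sqrt{\frac{\mathcal C}{S(U)}} .$$
Hence $\mathcal C\ge(\gamma/2)^2e^{-2U}S(U)$, which is (4). ∎

### 2. A schedule satisfying (9)

Fix $\gamma\in(0,1)$. In this subsection $o(1)$ refers to $\Lambda\to\infty$. Let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and upper tail.

*Parameters.* Put
$$\tau_*=(1-\gamma)\Gamma,\qquad \nu=\frac{1-\alpha_0}{\tau_*},\qquad m_0=\frac1\alpha e^{-\max(L,\sqrt\Lambda)}\le1 .$$
For $0<m\le m_0$, define $\theta(m)>2$ by
$$\nu\,\theta\varphi(\theta)=(1+\gamma)\alpha m.\tag{B6}$$
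We have $\alpha m\le e^{-\sqrt\Lambda}$ and $|\ln\nu|=O(\ln\Lambda)$. For large $\Lambda$ the solution therefore exists, and it satisfies $\theta^2=(2+o(1))\ln(1/\alpha m)$ uniformly in $m$.

Let $m(\tau)$ solve $m'=-\nu\bar\Phi(\theta(m))/\alpha$ with $m(0)=m_0$, and write $\theta_\tau=\theta(m(\tau))$. This function increases with $\tau$. From $\bar\Phi(\theta)\le\varphi(\theta)/\theta$ we get
$$0\le-\frac{m'}m\le\frac{1+\gamma}{\theta_\tau^2}=o(1),\qquad \frac d{d\tau}\ln^2\frac1{\alpha m}\le1+\gamma+o(1).\tag{B7}$$
Now $\ln^2(1/\alpha m_0)=L^2+o(\Gamma)$, since $L<\sqrt\Lambda$ implies $\Gamma\ge\Lambda^2-\Lambda$. Consequently
$$\ln^2\frac1{\alpha m(\tau_*)}\le L^2+(1-\gamma^2+o(1))\Gamma\le\Lambda^2,$$
that is, $m(\tau_*)\ge1-r$.

*The martingale.* Use the time $t=1-e^{-\tau}$ with $0\le\tau\le\tau_*$, and stop afterwards. At time zero choose one of three types.

- With probability $\alpha(1-m_0)$, let $X$ be a standard Brownian motion in $t$.
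- With probability $1-\alpha_0$, draw a decision time $\tau'$ uniformly from $[0,\tau_*]$ and an independent Brownian motion $W$. For $\tau\le\tau'$, put
$$X=\theta_{\tau'}e^{-\tau'/2}\;\mathbb P\big(W_1>\theta_{\tau'}\,\big|\,W_\mu,\tau'\big),\qquad \mu=e^{\tau-\tau'} .$$
After $\tau'$, let $X$ continue as a standard Brownian motion if $W_1>\theta_{\tau'}$, and let it stay at zero otherwise.
- With the remaining probability, let $X=0$.

At time $\tau$, the process moves as a Brownian motion with probability $\alpha(1-m(\tau))$. The rate is thus $1-m(\tau_*)\le r$.

Before a decision time, $\sigma=\theta\mu g$, where $\theta=\theta_{\tau'}$ and $g$ is the conditional density of $W_1$ at $\theta$ given $W_\mu$. We have
$$\mathbb Eg=\varphi(\theta),\qquad \mathbb Eg^2=k(\theta,\mu):=\frac{e^{-\theta^2/(1+\mu)}}{2\pi\sqrt{1-\mu^2}} .$$
The Itô isometry gives $\int_0^1k(\theta,\mu)\,d\mu\le\bar\Phi(\theta)$. The function $\theta^2k(\theta,\mu)$ decreases in $\theta>2$, and $|d\tau'|=d\mu/\mu$. Using (B6), we find
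$$v\le1-m(\tau)+\frac\nu\alpha\,\theta_\tau^2\,\bar\Phi(\theta_\tau)\le1+\gamma m(\tau),$$
$$b=1-m(\tau)+(1+\gamma)\int_\tau^{\tau_*}m(\tau')\,e^{\tau-\tau'}d\tau' .$$

*The cost.* Put $\tau_1=\tau_*-\ln(16/\gamma)$. For $\tau\le\tau_1$, (B7) shows that the last integral is at least $(1-\gamma/8)m(\tau)$. Then $b\ge1+3\gamma m/4$, and so $b^2-v\ge\gamma(1-r)/2$.

Take $w^2=\gamma(1-r)/2$ up to $\tau_1$ and $w=0$ afterwards. No cost arises before $\tau_1$. The later cost is at most the integral of $v\le2$ over the remaining time, which is at most $2e^{-\tau_1}$.

It remains to normalize $w$. We have $\int w^2dt\ge\gamma(1-r)/4$. Dividing $X$ and $w$ by $(\int w^2dt)^{1/2}$ preserves the rate and multiplies the cost by at most $4e^H/\gamma$. This proves (9). ∎

## Appendix C: Calculations for OMP and exhaustive search

### 1. Proof of Theorem 3

*Representation by particles.* After $k$ steps, let $\mathcal V_k$ be the span of $y$ and the selected columns. Let $u_k\in\mathcal V_k$ be the direction of the residual, and write its squared norm as $e^{-\tau_k}\|y\|^2$. Put $z_i^k=\sqrt M\langle a_i,u_k\rangle$, and let $Z_k$ be the value for the column selected next.

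Condition on $y$, on the selected columns, and on the projections of all columns onto $\mathcal V_k$. These data determine the next selection. By induction on $k$, the projections of the unused vectors $\sqrt Ma_i$ onto $\mathcal V_k^\perp$ are independent standard Gaussians.

Write this projection for the newly selected column as $\chi_ke_k$, with $\|e_k\|=1$. Then $\chi_k^2$ is a fresh chi-square variable with $M-k-1$ degrees of freedom. The least-squares update gives
$$\tau_{k+1}-\tau_k=\ln\Big(1+\frac{Z_k^2}{\chi_k^2}\Big),\qquad z_i^{k+1}=\frac{\chi_kz_i^k-Z_k\sqrt M\langle a_i,e_k\rangle}{\sqrt{\chi_k^2+Z_k^2}} .\tag{C1}$$
The second formula is an Ornstein–Uhlenbeck transition over the time $\tau_{k+1}-\tau_k$. We may therefore take $z_i^k=O_i(\tau_k)$ for the unused columns, where $O_1,\dots,O_N$ are independent stationary Gaussian processes with covariance $e^{-|t|/2}$. Each step removes the remaining particle of largest modulus.

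*Blocks of steps.* Fix a small $\gamma>0$ and put $h=H/\lceil H/\gamma\rceil\in[\gamma/2,\gamma]$. For $0\le j<H/h$, let $m_j=e^{-jh}$ and $\Lambda_j=L+jh$. Block $j$ consists of the steps with $e^{-h}m_j<1-k/M\le m_j$. It contains $n_j=(1-e^{-h})m_jM+O(1)$ steps. With high probability, $e^{-2h}m_jM\le\chi_k^2\le e^hm_jM$ throughout the block. Note that
$$\sum_j2h\Lambda_j=\Gamma-hH.\tag{C2}$$

*Upper bound on the elapsed time.* Let $O_i^*=\max_{t\le2\Gamma}O_i(t)^2$. Gaussian concentration on unit intervals gives $\mathbb E\exp\{O_i^*/(2+2\gamma)\}\le C_\gamma\Gamma$. By the law of large numbers and Jensen's inequality, with high probability the average of $O_i^*$ over every set of $n_j$ particles is at most
$$2(1+\gamma)\ln\frac{2C_\gamma\Gamma N}{n_j}=2(1+\gamma)\Lambda_j+O_\gamma(\ln\Lambda).$$
By (C1), the steps of block $j$ that start before time $2\Gamma$ take a total time of at most $(1+O(\gamma))\,2h\,[\Lambda_j+O_\gamma(\ln\Lambda)]$.

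Sum over $j$, using (C2) and $H\ln\Lambda=o(\Gamma)$. The total is at most $(1+O(\gamma))\Gamma<2\Gamma$. Hence all steps start before $2\Gamma$, and the final time is at most $(1+O(\gamma))\Gamma$.

*Lower bound on the elapsed time.* The selected columns are orthogonal to $u_k$, so $NZ_k^2\ge M\|A^{\sf T}u_k\|^2$. The bound on the smallest singular value then gives, with high probability,
$$Z_k^2\ge c_0:=\tfrac12(1-\sqrt{\alpha_0})^2\qquad\text{for all }k .$$

Consider a block with $\Lambda_j\ge\sqrt\Lambda$, and put $\theta^2=2(1-\gamma)\Lambda_j$. Measure the time $t$ from the start of the block, when at least $(1-\alpha_0)N$ particles remain. By the strong Markov property and symmetry, their moduli dominate independent Ornstein–Uhlenbeck processes $\tilde O_i(t)$ started at zero. For each $t>0$,
$$\mathbb P\big(\tilde O_i(t)>\theta\sqrt{1-e^{-t}}\big)=\bar\Phi(\theta).$$
By path continuity and compactness, finitely many intervals cover $[c_0/\theta^2,\theta^2]$, on each of which this event holds throughout with probability at least $2\bar\Phi(\theta)/3$. With high probability, at least $(1-\alpha_0)N\bar\Phi(\theta)/2$ particles then exceed the level at every such time.

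For large $\Lambda$, this number is greater than $m_jM$, so these particles cannot all have been removed during the block. Thus every step of the block that starts at a time $t\le\theta^2$ has
$$Z_k^2\ge f(t):=\max\{c_0,\ \theta^2(1-e^{-t})\}.$$
By (C1) and the continuity of $f$, each such step increases $\int_0^tdt'/f(t')$ by at least $(1-o_M(1))/(e^hm_jM)$, where $o_M(1)\to0$ as $M\to\infty$. On the other hand,
$$\int_0^t\frac{dt'}{f(t')}\le\frac{t+1+\ln(\theta^2/c_0)}{\theta^2}.$$
The block therefore lasts at least
$$e^{-h}(1-e^{-h})\theta^2-O(\ln\theta)\ge(1-O(\gamma))\,2h\Lambda_j .$$
This bound is also valid if the block lasts longer than $\theta^2$.

The blocks with $\Lambda_j<\sqrt\Lambda$ contribute at most $2H\sqrt\Lambda=o(\Gamma)$ to (C2). So the final time is at least $(1-O(\gamma))\Gamma$. Since $\|y\|^2/M\to1$, choosing $\gamma$ small proves the theorem. ∎

### 2. Proof of Proposition 1

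By scaling, we may fix $y$ with $\|y\|^2=M$. Fix a small $\eta>0$. Constants below depend only on $\eta$ and $r_0$, and $\alpha$ is small in terms of them. Put
$$K=\lfloor rM\rfloor,\qquad B=\lfloor N/K\rfloor\ge\frac1{2\alpha},\qquad \rho=\alpha^{(1-5\eta)r/(1-r)},\qquad R^2=\max\Big(1,\frac{\sqrt\alpha}\rho\Big).$$

*Random sparse vectors.* Form $K$ disjoint groups of $B$ columns. Define a random unit vector $\xi\in\mathbb R^N$ by choosing one position uniformly in each group. Its nonzero values $\zeta$ are chosen independently of the positions, uniformly on
$$\{\zeta\in S^{K-1}:\ 1/2\le\sqrt K|\zeta_j|\le2\ \text{ for all }j\}.$$
This set has normalized area at least $4^{-K}$, because a standard Gaussian has modulus in $[1/2,1]$ with probability above $1/4$.

Let $\xi'$ be an independent copy of $\xi$, and let $q=\langle\xi,\xi'\rangle$. Given the moduli, the signs are independent and symmetric. Hence, for $t\in\mathbb R$ and $0\le a\le1$,
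$$\mathbb Ee^{tq}\le\exp\Big\{\frac KB\Big(\cosh\frac{4t}K-1\Big)\Big\},\qquad \mathbb P(|q|\ge a)\le2e^{-Ka^2(\ln B)/16}.\tag{C3}$$
The second bound follows from the first with $t=Ka(\ln B)/8$.

Next suppose that $\|\xi-\xi'\|\le d\le\sqrt{2\eta}$. Then the chosen positions differ in at most $4\eta K$ groups, and $\|\zeta-\zeta'\|\le\sqrt2\,d$. Therefore
$$\mathbb P(\|\xi-\xi'\|\le d)\le C^KB^{-(1-4\eta)K}d^{K-1}.\tag{C4}$$

*Second moment.* Define
$$\mathcal D(\xi)=\Big\|\frac yR-\sqrt{(1-\rho^2)M}\,A\xi\Big\|,\qquad Z=\mathbb E_\xi\,\rho^{-M}\exp\Big\{-\frac{\mathcal D(\xi)^2}{2\rho^2}+\frac M{2R^2}\Big\}.$$
With $\tilde q=(1-\rho^2)q$, Gaussian integration gives
$$\mathbb EZ=1,\qquad \mathbb EZ^2=\mathbb E\,(1-\tilde q^2)^{-M/2}\exp\frac{M\tilde q}{R^2(1+\tilde q)} .$$
For $|q|\le1-\eta$, the integrand is at most $\exp(CMq^2+M\tilde q/R^2)$. By the Cauchy–Schwarz inequality and (C3), this range contributes at most $C\exp(C\alpha M/R^4)$.

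For $|q|>1-\eta$, bound the exponential factor by $e^M$ and use symmetry to assume $q>0$. Then $1-\tilde q^2\ge\max(\rho^2,\|\xi-\xi'\|^2/2)$. Summing (C4) over dyadic distances bounds the contribution by
$$C^MB^{-(1-4\eta)K}\rho^{-(M-K+1)}\le(C'\alpha^{\eta r})^{M}e^{o(M)},$$
which tends to zero. The Paley–Zygmund inequality now gives $\mathbb P(Z\ge1/2)\ge c\exp(-C\alpha M/R^4)$.

*Concentration.* On the event $Z\ge1/2$ we have $\min_\xi\mathcal D(\xi)^2\le4M\rho^2\ln(1/\rho)$. The function $\min_\xi\mathcal D(\xi)$ is $1$-Lipschitz in $\sqrt MA$. By Gaussian concentration, with high probability
$$\min_\xi\mathcal D(\xi)\le2\rho\sqrt{M\ln(1/\rho)}+\frac{C\sqrt{\alpha M}}{R^2}.$$
The admissible code $x=R\sqrt{(1-\rho^2)M}\,\xi$, with $\xi$ the minimizer, gives
$$\epsilon_0\le C\Big(R^2\rho^2\ln\frac1\rho+\frac\alpha{R^2}\Big)\le C'\max\big(\rho^2,\rho\sqrt\alpha\big)\ln\frac1\rho .$$
For small $\alpha$ we have $C'\ln(1/\rho)\le\rho^{-\eta}$, uniformly in $r\ge r_0$. Taking $\eta$ small in terms of $\gamma$ proves the proposition. ∎
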